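# Exact Conditions for Primal Convergence of the Modified Subgradient Algorithm with Nonincreasing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified subgradient algorithm (MSG) maximizes the sharp Lagrangian dual of a nonconvex equality constrained problem on a compact set. It updates the multiplier with a stepsize $s_k$ and the penalty parameter with the stepsize $\sigma_k=s_k+\epsilon_k$, where $\epsilon_k\ge0$ is the deflection. We determine exactly which prescribed parameters guarantee primal convergence, assuming that $\{\sigma_k\}$ is not summable and is nonincreasing up to a constant factor. For problems having a dual solution, the condition is that $\sum_k\epsilon_k=\infty$ or $\liminf_k\sigma_k\sum_{j<k}\sigma_j>0$. For arbitrary feasible problems, it is that $\inf_k\sigma_k>0$ or $\liminf_k(\sum_{j<k}\epsilon_j)^2/\sum_{j<k}\sigma_j>0$. Necessity is proved by examples with one variable and one linear constraint, in which every subproblem has a unique solution. We also show that the lower stepsize bound of Burachik, Iusem and Melo can be multiplied by $(k+1)^{-p}$, with no loss of primal convergence on problems having a dual solution, if and only if $p\le1/3$.

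**Keywords.** Nonconvex optimization, sharp Lagrangian, modified subgradient algorithm, primal convergence, diminishing stepsizes, lower bounds.

## 1 Introduction

The sharp Lagrangian gives a nonconvex problem a concave dual with no duality gap. Each evaluation of the dual function produces a primal point, and one would like all accumulation points of these points to solve the original problem. This property is called *primal convergence*. It does not follow from convergence of the dual values.

The modified subgradient algorithm is due to Gasimov [10], who added a deflection $\epsilon_k$ to the subgradient stepsize $s_k$ in the update of the penalty parameter. With Polyak-type stepsizes, primal convergence can fail [2, Example 1]; such stepsizes are studied further in [5, 6]. Burachik, Iusem and Melo [3] obtained primal convergence, for a constraint $h(x)=0$, with the rule

$$\min\{\eta,\|h(x_k)\|\}\le s_k\le\max\{\beta,\|h(x_k)\|\},\qquad \epsilon_k=\alpha_ks_k,\quad 0<\alpha_k<\alpha .\tag{1.1}$$

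Their Theorem 3.3 assumes that a dual solution exists, and their Theorem 3.4 assumes instead that $\inf_k\alpha_k>0$. These results were extended to inexact subproblems, other Lagrangians and infinite dimensions in [4, 7]. Dolgopolik [9] reduces primal convergence of a wide class of methods essentially to the decay of the constraint violation, and verifies this decay for a penalty version of MSG with stepsizes bounded away from zero. Primal convergence is related to differentiability of the dual function in [1], and is obtained for a bundle method in [8].

The rules in [3, 4, 7] keep the stepsize away from zero while the constraint violation stays away from zero. They therefore exclude the classical diminishing stepsizes. To our knowledge, it was not known how far this restriction can be relaxed, nor how much deflection is needed.

We answer both questions for prescribed sequences such that $\sigma_k=s_k+\epsilon_k$ is not summable and is nonincreasing up to a constant factor. For instance, let $s_k=(k+1)^{-p}$ and $\epsilon_k=(k+1)^{-u}$, with $0\le p\le1$ and $u\ge0$. Then primal convergence holds

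- on all problems having a dual solution if and only if $p\le1/2$ or $u\le1$;
- on all feasible problems if and only if $p=0$ or $u\le(1+p)/2$.

Thus, for the pure subgradient method on problems having a dual solution, the threshold is $1/\sqrt k$, although dual convergence holds for every nonsummable sequence of stepsizes.

We also find the limits of rule (1.1). Suppose that its lower bound is multiplied by $(k+1)^{-p}$, with $p\ge0$. Primal convergence is then guaranteed exactly in the following ranges.

| | any $\alpha_k\in(0,\alpha)$ | $\inf_k\alpha_k>0$ |
|---|---|---|
| a dual solution exists | $p\le1/3$ | $p\le1$ |
| any feasible problem | $p=0$ | $p\le1$ |

In particular, the hypothesis $\inf_k\alpha_k>0$ of [3, Theorem 3.4] can be dropped. The deflection does, however, determine the speed of convergence. If a dual solution exists and $\sum_k\epsilon_k=\infty$, then $\|h(x_k)\|=o(1/\sum_{j<k}\epsilon_j)$, and this cannot be improved for any bounded prescribed parameters. With a constant stepsize and summable deflections, convergence can be arbitrarily slow.

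Section 2 recalls the duality scheme. Section 3 states the algorithm and proves the sufficient conditions, which allow adaptive parameters and need no monotonicity. Section 4 constructs the examples and proves our main results, Theorem 4.1 and Corollary 4.2, followed by the lower bound on the rate.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Empty sums are zero, and $\inf\emptyset=\infty$.

## 2 Preliminaries

By a *problem* we always mean

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0,\tag{P}$$

with $K\subset\mathbb R^n$ compact, $f:K\to\mathbb R$ lower semicontinuous, $h:K\to\mathbb R^m$ continuous, and at least one feasible point. Its optimal value is denoted by $\bar q$. For $(y,c)\in\mathbb R^m\times[0,\infty)$, the sharp Lagrangian and the dual function are

$$L(x,y,c):=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c):=\min_{x\in K}L(x,y,c).$$

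Let $A(y,c)$ be the nonempty set of points attaining this minimum. Let $D_*$ be the possibly empty set of maximizers of $q$.

**Proposition 2.1** *The function $q$ is concave and upper semicontinuous, and $\sup q=\bar q$.*

*Proof.* See [12, Theorem 11.59] and [3, Section 2]. □

## 3 The Algorithm

We state MSG without fixing a rule for its parameters.

**Step 0.** Take $(y_0,c_0)\in\mathbb R^m\times[0,\infty)$ and set $k:=0$.

**Step 1.** Find $x_k\in A(y_k,c_k)$. If $h(x_k)=0$, stop.

**Step 2.** Take $s_k\ge0$ and $\epsilon_k\ge0$ with $\sigma_k:=s_k+\epsilon_k>0$. Set

$$y_{k+1}:=y_k-s_kh(x_k),\qquad c_{k+1}:=c_k+\sigma_k\|h(x_k)\|,$$

increase $k$ by one, and return to Step 1.

We use the notation

$$r_k:=\|h(x_k)\|,\quad L_k:=L(\cdot,y_k,c_k),\quad q_k:=q(y_k,c_k),\quad S_k:=\sum_{j<k}\sigma_j,\quad E_k:=\sum_{j<k}\epsilon_j .$$

If MSG stops at iteration $k$, then $f(x_k)=q_k\le\bar q$, so $x_k$ solves (P). A run is *primal convergent* if it stops, or if all accumulation points of $\{x_k\}$ solve (P). In the rest of this section the run is infinite, so $r_k>0$ for all $k$.

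The first lemma collects computations that go back to [10] and to [3, Proposition 2.2, Lemma 3.1 and Theorem 3.3].

**Lemma 3.1** *For $x\in K$, $j\ge0$ and $k\le l$,*

$$L_{j+1}(x)-L_j(x)=s_j\langle h(x_j),h(x)\rangle+\sigma_jr_j\|h(x)\|,\tag{3.1}$$

$$\|h(x)\|\sum_{j=k}^{l-1}\epsilon_jr_j\le L_l(x)-L_k(x)\le2\|h(x)\|(c_l-c_k),\tag{3.2}$$

$$0\le q_l-q_k\le2r_k(c_l-c_k).\tag{3.3}$$

*Moreover, with $q_\infty:=\lim_kq_k\le\bar q$, the following statements hold.*

*a) Every accumulation point $\bar x$ of $\{x_k\}$ satisfies $L_k(\bar x)\le q_\infty$ for all $k$.*

*b) If $\liminf_kr_k=0$, then $q_\infty=\bar q$. The run is primal convergent if and only if $r_k\to0$.*

*Proof.* Step 2 gives (3.1), and the Cauchy–Schwarz inequality then gives (3.2). Since

$$L_l(x_l)-L_k(x_l)\le q_l-q_k\le L_l(x_k)-L_k(x_k),$$

we get (3.3). If $x_{k_i}\to\bar x$, lower semicontinuity and (3.2) yield

$$L_k(\bar x)\le\liminf_iL_k(x_{k_i})\le\lim_iL_{k_i}(x_{k_i})=q_\infty,$$

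which is (a). If also $h(\bar x)=0$, then $\bar q\le f(\bar x)\le q_\infty\le\bar q$. Item (b) follows from this, the compactness of $K$ and the continuity of $h$. □

### 3.1 Convergence results

An infeasible point can be approached repeatedly only at iterations whose stepsize is at most a constant times the remaining increase of the dual value.

**Lemma 3.2** *Suppose that $x_{k_i}\to\bar x$ and $\tau:=\|h(\bar x)\|>0$. Then $\sigma_{k_i}\le2(q_\infty-q_{k_i})/\tau^2$ for large $i$. In particular, $\sigma_{k_i}\to0$.*

*Proof.* For $k=k_i$ with $i$ large, we have $\langle h(x_k),h(\bar x)\rangle\ge0$ and $r_k\ge\tau/2$. By (3.1) and Lemma 3.1(a),

$$\sigma_k\tau^2/2\le L_{k+1}(\bar x)-L_k(\bar x)\le q_\infty-q_k .\qquad\square$$

The next estimate is our main tool. It differs from [3, Lemma 3.1] in that the deflections are not weighted by the earlier violations $r_j$, which may be very small.

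**Lemma 3.3** *For all $k\le l$,*

$$r_l\,(E_l-E_k)\le2(c_l-c_k).$$

*Proof.* Fix $l$. For $k\le l$ define

$$W_k:=r_l(E_l-E_k)-2(c_l-c_k),\qquad P_k:=L_k(x_l)-q_k\ge0 .$$

We prove by backward induction that $r_kW_k+P_k\le0$, which implies $W_k\le0$. For $k=l$ we have $W_l=P_l=0$.

Let $k<l$, and assume the assertion for all indices in $(k,l]$. Let $i$ be the first index in $(k,l]$ with $r_i<r_k$, or let $i=l$ if there is none. Then $r_j\ge r_k$ for $k\le j<i$. Hence (3.2) and (3.3) give

$$P_i-P_k\ge r_lr_k(E_i-E_k)-2r_k(c_i-c_k)=r_k(W_k-W_i).$$

Either $i=l$ and $W_i=0$, or $r_i<r_k$ and $W_i\le0$. In both cases $r_kW_i\le r_iW_i$. Therefore

$$r_kW_k+P_k\le r_kW_i+P_i\le r_iW_i+P_i\le0 .\qquad\square$$

We now bound the penalty parameter. Item (a) removes the stepsize restrictions from [3, Theorem 3.3(i)].

**Lemma 3.4**

*a) If $D_*\ne\emptyset$, then $\{c_k\}$ is bounded.*

*b) If $S_k\to\infty$ and $b:=\sup_k\sigma_kr_k<\infty$, then $c_k=o(\sqrt{S_k})$.*

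*Proof.* Fix a dual point $(\bar y,\bar c)$. Put $\delta:=\bar q-q(\bar y,\bar c)\ge0$, $z_k:=y_k-\bar y$ and $\gamma_k:=c_k-\bar c$. Then

$$\gamma_kr_k-\langle z_k,h(x_k)\rangle=q_k-L(x_k,\bar y,\bar c)\le\delta .\tag{3.4}$$

This gives the usual subgradient estimate

$$\|z_{k+1}\|^2\le\|z_k\|^2-2s_kr_k\gamma_k+2\delta s_k+s_k^2r_k^2 .\tag{3.5}$$

a) Take $(\bar y,\bar c)\in D_*$, so that $\delta=0$. We may assume that $\gamma_i>0$ for some $i$, since otherwise $c_k\le\bar c$ for all $k$. For $k\ge i$, (3.4) gives $0<\gamma_k\le\|z_k\|$, so $Q_k:=\|z_k\|^2-\gamma_k^2\ge0$. Subtracting $\gamma_{k+1}^2=(\gamma_k+\sigma_kr_k)^2$ from (3.5) and using $s_k\le\sigma_k$, we obtain

$$Q_{k+1}\le Q_k-2\gamma_k\sigma_kr_k\le Q_k-2\gamma_i(c_{k+1}-c_k).$$

Thus $c_k\le c_i+Q_i/(2\gamma_i)$ for all $k\ge i$.

b) Put

$$U_k:=\sum_{j<k}\epsilon_jr_j,\qquad V_k:=\sum_{j<k}s_jr_j,\qquad C:=2(b+\|z_0\|+|\gamma_0|).$$

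We have $\gamma_k=\gamma_0+U_k+V_k$ and $\|z_k\|\le\|z_0\|+V_k$. So (3.4) gives $r_kU_k\le\delta+(\|z_0\|+|\gamma_0|)r_k$, and hence

$$U_{k+1}^2-U_k^2\le2\delta\epsilon_k+C\epsilon_kr_k .$$

Since $V_k\le\gamma_k+|\gamma_0|$, inequality (3.5) gives

$$V_{k+1}^2-V_k^2\le\|z_k\|^2-\|z_{k+1}\|^2+2\delta s_k+Cs_kr_k .$$

Summing, we get $U_k^2\le2\delta S_k+CU_k$ and $V_k^2\le\|z_0\|^2+2\delta S_k+CV_k$. As $c_k=c_0+U_k+V_k$, it follows that $\limsup_kc_k/\sqrt{S_k}\le2\sqrt{2\delta}$. By Proposition 2.1, $\delta$ can be taken arbitrarily small. □

**Theorem 3.1** *Suppose that $D_*\ne\emptyset$.*

*i) The sequence $\{(y_k,c_k)\}$ converges. Its limit belongs to $D_*$ if $\liminf_kr_k=0$, and in particular if $S_k\to\infty$.*

*ii) If $E_k\to\infty$, then $r_k=o(1/E_k)$.*

*iii) Let $\theta\ge1$. If $\sigma_k\ge\nu_kr_k^{\theta-1}$ for all $k$, where $\nu_k>0$ and $\liminf_k\nu_k^\theta\sum_{j<k}\nu_j>0$, then $r_k\to0$.*

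*Proof.* By Lemma 3.4(a), $\{c_k\}$ has a finite limit $c_\infty$, and

$$\sum_k\|y_{k+1}-y_k\|\le\sum_k\sigma_kr_k=c_\infty-c_0<\infty .\tag{3.6}$$

Item (i) follows from (3.6), Lemma 3.1(b) and the upper semicontinuity of $q$.

For (ii), Lemma 3.3 with $k=0$ gives $r_l\to0$. The same lemma then gives $\limsup_lr_lE_l\le2(c_\infty-c_k)$ for every $k$. Now let $k\to\infty$.

For (iii), the hypothesis implies $\sum_k\nu_k=\infty$, while $\sum_k\nu_kr_k^\theta<\infty$ by (3.6). Hence $\liminf_kr_k=0$, and $\Delta_k:=\bar q-q_k$ is nonincreasing with limit zero. Letting $l\to\infty$ in (3.3) gives $\Delta_k\le2r_k(c_\infty-c_0)$, so $\sum_k\nu_k\Delta_k^\theta<\infty$. For each $i$,

$$\limsup_k\ \Delta_k^\theta\sum_{j<k}\nu_j\le\sum_{j\ge i}\nu_j\Delta_j^\theta .$$

Therefore $\Delta_k^\theta\sum_{j<k}\nu_j\to0$. If $r_k\not\to0$, some subsequence $\{x_{k_i}\}$ converges to an infeasible point. Lemma 3.2 gives $\nu_{k_i}=O(\Delta_{k_i})$. Thus $\nu_{k_i}^\theta\sum_{j<k_i}\nu_j\to0$, contrary to the hypothesis. □

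The next theorem does not require dual solutions.

**Theorem 3.2**

*i) If $\inf\{\sigma_k:r_k\ge\tau\}>0$ for every $\tau>0$, then $r_k\to0$.*

*ii) If $S_k\to\infty$ and $\{\sigma_kr_k\}$ is bounded, then $r_kE_k=o(\sqrt{S_k})$.*

*iii) If $\kappa:=\inf_k\epsilon_k/\sigma_k>0$, then either $r_k\to0$, or else $\inf_kr_k>0$ and $\{S_k\}$ is bounded.*

*Proof.* Item (i) follows from Lemma 3.2, and (ii) from Lemmas 3.3 and 3.4(b). For (iii), let $l>k$. By (3.2) and (3.3),

$$\kappa r_l(c_l-c_k)\le L_l(x_l)-L_k(x_l)\le q_l-q_k\le2r_k(c_l-c_k).$$

Thus $r_l\le2r_k/\kappa$, so either $r_k\to0$ or $r:=\inf_kr_k>0$. In the second case, the same inequalities with $k=0$ give $\kappa r^2S_l\le\bar q-q_0$. □

## 4 Counterexamples

All our examples have the form

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in[-1,1],\quad x=0,\tag{4.1}$$

with $f$ continuous. We begin with an explicit one. It shows that failure can occur for a semialgebraic objective, from an open set of starting points, and however ties are broken.

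**Example 4.1** Fix an integer $N\ge2$, and let

$$f(x)=-|x|+\frac N{N+1}\max\{x,0\}^{1+1/N}.$$

Then $(0,1)\in D_*$. Suppose that $|y_0|\le c_0\le1/(6N)$ and that

$$\epsilon_k=0,\qquad 0<s_k\le\frac1{32N}(k+1)^{-\frac{N+1}{2N}},\qquad\sum_ks_k=\infty .$$

We claim that $x_k=-1$ infinitely often.

Put $\xi_k:=1-c_k+y_k$ and $\zeta_k:=1-c_k-y_k$, so that $\xi_0,\zeta_0\in[1-\frac1{3N},1]$. As long as $\xi_k,\zeta_k\in(0,1]$, the minimum of $L_k$ on $[0,1]$ is $-\xi_k^{N+1}/(N+1)$, attained only at $\xi_k^N$. The minimum on $[-1,0]$ is $-\zeta_k$, attained only at $-1$. A step with $x_k=\xi_k^N$ decreases $\xi_k$ by $2s_k\xi_k^N$ and leaves $\zeta_k$ unchanged. A step with $x_k=-1$ decreases $\zeta_k$ by $2s_k$ and leaves $\xi_k$ unchanged.

In both cases $\xi_{k+1}\in(0,1]$. Bernoulli's inequality, together with $(1-w)^{-1}\le1+2w$ for $w\in[0,1/2]$, gives $\xi_{k+1}^{1-N}\le\xi_k^{1-N}+4(N-1)s_k$. Consequently,

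$$\xi_k^{1-N}\le\tfrac32+\tfrac14k^{\frac{N-1}{2N}}\le2(k+1)^{\frac{N-1}{2N}},\qquad\text{and so}\qquad \frac{\xi_k^{N+1}}{N+1}\ge\frac{(k+1)^{-\frac{N+1}{2N}}}{8(N+1)}>2s_k .$$

Hence $x_k=-1$ implies $\zeta_k>2s_k$. By induction, $\xi_k,\zeta_k\in(0,1]$ for all $k$, and the run is infinite.

If $-1$ occurred only finitely often, then $\zeta_k$ would eventually be a positive constant not exceeding $\xi_k^{N+1}/(N+1)$. The decrements $2s_k\xi_k^N$ would then have an infinite sum, which is impossible. This proves the claim. □

For general parameters we build $f$ in stages, none of which alters the iterations already performed. This is in the spirit of the resisting oracles of Nemirovski and Yudin [11].

Fix $(y_0,c_0)$, a number $\theta\ge1$, and sequences $a_k,e_k\ge0$ with $d_k:=2a_k+e_k>0$. Consider the rule

$$s_k=a_kr_k^{\theta-1},\qquad\epsilon_k=e_kr_k^{\theta-1}.\tag{4.2}$$

The case $\theta=1$ gives prescribed parameters, and $\theta=2$ will be used for (1.1). Write $d[k,l):=\sum_{k\le j<l}d_j$, and define $e[k,l)$ in the same way. For problem (4.1), identity (3.1) becomes

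$$L_{j+1}(x)-L_j(x)=\begin{cases}|x|\,r_j^\theta\,d_j&\text{if }xx_j>0,\\ |x|\,r_j^\theta\,e_j&\text{if }xx_j<0.\end{cases}\tag{4.3}$$

**Definition 4.1** *A* configuration *consists of a finite set $X$ with $\{-1,1\}\subset X\subset[-1,1]\setminus\{0\}$, a function $f:X\to\mathbb R$, an integer $k\ge0$ and a number $M$, with the following property. When MSG is run with rule (4.2) and with $X$ in place of $K$, the minimizers $x_0,\dots,x_{k-1}$ are unique, and*

$$q_{k-1}<M\le\min_XL_k\qquad(q_{-1}:=-\infty).$$

Relations (3.1)–(3.3) hold for such runs too, since their proofs do not use feasibility.

From now on the letter $n$ numbers the stages. The initial configuration has $X_0=\{-1,1\}$, $k_0=0$ and $M_0=0$, with $f(\pm1)$ chosen so that $L_0(\pm1)=0$. Given the $n$-th configuration, we fix $\rho_n>0$ such that

$$\rho_n<\min_{x\in X_n}|x|,\qquad\rho_n(1+|y_{k_n}|+2c_{k_n})<\min\{2^{-n-1},\,M_n-q_{k_n-1}\}.\tag{4.4}$$

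We call a new point $x$, with a value $f(x)$, *admissible* if

$$0<|x|\le\rho_n\qquad\text{and}\qquad|L_{k_n}(x)-M_n|\le\rho_n .$$

Prescribing $L_{k_n}(x)$ is equivalent to prescribing $f(x)$. For $j<k_n$, (3.2) and (4.4) show that an admissible point satisfies

$$L_j(x)\ge M_n-\rho_n-2\rho_nc_{k_n}>q_{k_n-1}\ge q_j .\tag{4.5}$$

Hence adding admissible points changes neither $x_0,\dots,x_{k_n-1}$ nor their uniqueness.

**Lemma 4.1** *Consider an infinite sequence of configurations, each obtained from the preceding one by adding finitely many admissible points. Suppose that $\{k_n\}$ is strictly increasing and that $\{M_n\}$ is nondecreasing and bounded. Then $f$ extends to a continuous function on $[-1,1]$ for which MSG, applied to (4.1), has unique subproblem solutions and generates the points $x_k$ of the configurations. If $\{c_k\}$ is bounded, then $D_*\ne\emptyset$.*

*Proof.* Set $f(0):=\lim_nM_n$ and $X:=\{0\}\cup\bigcup_nX_n$. By (4.4), a point $x$ added at stage $n$ satisfies $|x|\le2^{-n}$ and $|f(x)-M_n|\le2^{-n}$. So $X$ is closed, it accumulates only at $0$, and $f$ is continuous on $X$. Extend $f$ affinely over each component of $[-1,1]\setminus X$. The extension is continuous.

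By (4.5) and the inequality $f(0)>q_j$, the point $x_j$ is the only minimizer of $L_j$ on $X$. Since $L_j$ is affine on each complementary interval, $x_j$ is also the only minimizer on $[-1,1]$.

Finally, $q_{k_n}\ge M_n-\rho_n\to f(0)=\bar q$. If $\{c_k\}$ is bounded, the dual sequence converges as in (3.6), and its limit is in $D_*$ by upper semicontinuity. □

**Proposition 4.1** *Assume that $\sum_kd_k=\infty$ and that, for some $\mu$, we have $d_l\le\mu d_k$ whenever $l\ge k$. Suppose that one of the following conditions holds:*

*a) $\sum_ke_k<\infty$ and $\liminf_kd_k^\theta\,d[0,k)=0$;*

*b) $d_k\to0$ and $\liminf_ke[0,k)^{1+\theta}/d[0,k)^\theta=0$.*

*Then there is a continuous $f$ such that MSG with rule (4.2), applied to (4.1), has unique subproblem solutions and satisfies $x_k=-1$ infinitely often. In case (a), $f$ can be chosen so that $D_*\ne\emptyset$.*

*Proof.* We construct configurations in which $-1$ is the only negative point and $L_{k_n}(-1)=M_n$. Given the $n$-th one, write $k:=k_n$ and $\rho:=\rho_n<1/2$. For $t>0$ and $l>k$, define

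$$v:=\tfrac14t^{1+\theta}d[k,l),\qquad J:=\min\{j\ge k:\ d[k,j+1)>\tfrac14d[k,l)\}.$$

We first choose $t$ and $l$ so that

$$t\le\rho,\qquad2v\le\rho,\qquad t^\theta e[k,l)\le v,\qquad d_j\le v/5\ \text{ for all }j\ge J.\tag{4.6}$$

*Choice in case (b).* Take $t:=(2\rho/d[k,l))^{1/(1+\theta)}$, so that $v=\rho/2$. Let $l\to\infty$ along a sequence realizing the lower limit in (b). Then $t\to0$, $t^\theta e[k,l)\to0$ and $J\to\infty$. Hence (4.6) eventually holds.

*Choice in case (a).* Put $\delta_n:=2^{-n}+e[k,\infty)$. Let $i\to\infty$ along a sequence on which $d_i^\theta d[0,i)\to0$, and let $l$ be the first index with $d[k,l)\ge4d[k,i)$. Then $J\ge i$. Since $\{d_j\}$ is bounded, $d[k,l)\le5d[0,i)$ for large $i$.

Take $t:=(4\delta_n/d[k,l))^{1/\theta}$, so that $v=\delta_nt$. Both $t$ and $v$ tend to zero, and $t^\theta e[k,l)\le t\delta_n=v$ once $t\le1$. For $j\ge J$,

$$\frac{d_j}v\le\frac{\mu d_i}{\delta_n}\Big(\frac{5\,d[0,i)}{4\delta_n}\Big)^{1/\theta}\longrightarrow0 .$$

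So (4.6) holds for large $i$. We take $i$ so large that also $e[i,\infty)\le2^{-n-1}$.

*The new configuration.* Add the point $t$, with $L_k(t)=M_n-g$ for some $g\in(v,2v)$. It is admissible by (4.6). An older positive point $x$ satisfies $x>t$ and $L_k(x)>L_k(t)$, and $L_j(x)-L_j(t)$ is nondecreasing in $j$ by (4.3). Thus only $t$ and $-1$ can be selected from iteration $k$ on.

Put $G_j:=L_j(-1)-L_j(t)$, so that $G_k=g$. By (4.3),

$$\begin{aligned}G_j>0&\ \Longrightarrow\ x_j=t,&&G_{j+1}=G_j+t^\theta e_j-t^{1+\theta}d_j,\\ G_j<0&\ \Longrightarrow\ x_j=-1,&&G_{j+1}=G_j+d_j-te_j .\end{aligned}\tag{4.7}$$

All possible values of $G_j-g$ lie in a countable set that does not depend on $g$. We can therefore choose $g$ so that $G_j$ never vanishes. Note that $t^{1+\theta}\le1/4$, and that the increment in the second line of (4.7) belongs to $[d_j/2,d_j]$.

For $k\le j\le J$ we have $G_j\ge g-t^{1+\theta}d[k,J)\ge g-v>0$. From $J$ on, $d_j\le v/5$, and $G_j$ can decrease only while it is positive. Hence

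$$G_j>-v/20\qquad\text{for all }j\ge k.\tag{4.8}$$

Let $k'$ be the second index $j>k$ with $G_{j-1}>0>G_j$, and let $k':=\infty$ if there is no second such index. The set $B:=\{j\in[k,k'):G_j<0\}$ consists of consecutive integers larger than $J$. Each step with $j\in B$ raises $G_j$ by at least $d_j/2$ and leaves $G_{j+1}<v/5$. By (4.8),

$$\sum_{j\in B}d_j\le2\Big(\frac v5+\frac v{20}\Big)=\frac v2 .\tag{4.9}$$

The increment in the second line of (4.7) exceeds that in the first by at most $\frac54d_j$. So if $k'\ge l$, then

$$G_l\le g+t^\theta e[k,l)-t^{1+\theta}d[k,l)+\tfrac58v<2v+v-4v+\tfrac58v=-\tfrac38v,$$

contradicting (4.8). Thus $J<k'<l$, and $B\ne\emptyset$.

Set $X_{n+1}:=X_n\cup\{t\}$, $k_{n+1}:=k'$ and $M_{n+1}:=L_{k'}(-1)$. Since $G_{k'}<0$, the number $M_{n+1}$ is the minimum of $L_{k'}$ on $X_{n+1}$. Since $G_{k'-1}>0$, we have $M_{n+1}\ge L_{k'-1}(-1)>q_{k'-1}$. So this is a configuration of the required kind, and $x_j=-1$ for some $j\in[k_n,k_{n+1})$.

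*Passage to the limit.* By (4.3), (4.6) and (4.9),

$$0\le M_{n+1}-M_n\le t^\theta e[k,l)+v/2\le\rho_n\le2^{-n}.$$

Hence Lemma 4.1 applies. In case (a) we also have

$$c_{k_{n+1}}-c_{k_n}\le t^\theta d[k,l)+v/2\le4\delta_n+2^{-n}.$$

Since $k_{n+1}>J\ge i$, our choice of $i$ gives $\delta_{n+1}\le2^{-n}$. Thus $\{c_k\}$ is bounded, and $D_*\ne\emptyset$. □

### 4.1 Exact conditions

Consider sequences $\{s_k\}$ and $\{\epsilon_k\}$ fixed in advance, under the following assumption.

$(\mathbf A)$: $S_k\to\infty$, and there exists $\mu$ such that $\sigma_l\le\mu\sigma_k$ whenever $l\ge k$.

It holds, for instance, if $\{s_k\}$ is nonincreasing and not summable, and $\epsilon_k=\alpha_ks_k$ with any bounded sequence $\alpha_k\ge0$.

**Theorem 4.1** *Let $\{s_k\}$ and $\{\epsilon_k\}$ be prescribed sequences satisfying* (A).

*a) Every run of MSG on every problem with $D_*\ne\emptyset$ is primal convergent if and only if*

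$$\sum_k\epsilon_k=\infty\qquad\text{or}\qquad\liminf_k\sigma_kS_k>0 .$$

*b) Every run of MSG on every problem is primal convergent if and only if*

$$\inf_k\sigma_k>0\qquad\text{or}\qquad\liminf_k\frac{E_k}{\sqrt{S_k}}>0 .$$

*If the condition in either item fails, then for each starting point the corresponding class contains a problem (4.1) on which all subproblem solutions are unique and $x_k=-1$ infinitely often.*

*Proof.* By Lemma 3.1(b), sufficiency amounts to proving $r_k\to0$ for infinite runs. In (a), this follows from Theorem 3.1(ii), or from Theorem 3.1(iii) with $\theta=1$ and $\nu_k=\sigma_k$. In (b), it follows from Theorem 3.2(i) or (ii), since $\{\sigma_k\}$ and $\{r_k\}$ are bounded.

For necessity, take $\theta=1$, $a_k=s_k$ and $e_k=\epsilon_k$, so that $\sigma_k\le d_k\le2\sigma_k$. Under (A), $\inf_k\sigma_k=0$ implies $\sigma_k\to0$. Hence failure of the condition in either item gives the corresponding hypothesis of Proposition 4.1. □

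**Corollary 4.1** *Let $s_k=s(k+1)^{-p}$ and $\epsilon_k=\epsilon(k+1)^{-u}$, where $s,\epsilon>0$, $0\le p\le1$ and $0\le u\le\infty$. Here $u=\infty$ stands for $\epsilon_k\equiv0$. Primal convergence holds on all problems with $D_*\ne\emptyset$ if and only if $p\le1/2$ or $u\le1$. It holds on all problems if and only if $p=0$ or $u\le(1+p)/2$.*

*Proof.* If $u\le p$, then $E_k$ and $S_k$ have the same order and diverge, so both criteria of Theorem 4.1 hold. If $u>p$, then $\sigma_k$ has order $k^{-p}$, and $S_k$ has order $k^{1-p}$, or $\log k$ when $p=1$. Moreover, $E_k$ has order $k^{1-u}$ if $u<1$, has order $\log k$ if $u=1$, and is bounded if $u>1$. Substituting in Theorem 4.1 gives the result. □

We return to the rule of [3].

**Corollary 4.2** *Fix $\beta\ge\eta>0$, $\alpha>0$ and $p\ge0$. Consider the runs of MSG satisfying*

$$(k+1)^{-p}\min\{\eta,r_k\}\le s_k\le\max\{\beta,r_k\},\qquad\epsilon_k=\alpha_ks_k,\quad0<\alpha_k<\alpha .$$

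*a) All such runs on problems with $D_*\ne\emptyset$ are primal convergent if and only if $p\le1/3$.*

*b) All such runs on all problems are primal convergent if and only if $p=0$.*

*c) If only runs with $\inf_k\alpha_k>0$ are considered, the condition becomes $p\le1$ for both classes.*

*Proof.* We first prove sufficiency, for infinite runs. Since $\{r_k\}$ is bounded, $\min\{\eta,r_k\}\ge\kappa r_k$ for some $\kappa>0$. For (a), apply Theorem 3.1(iii) with $\theta=2$ and $\nu_k=\kappa(k+1)^{-p}$, noting that $\nu_k^2\sum_{j<k}\nu_j$ has order $k^{1-3p}$. For (b), apply Theorem 3.2(i). For (c), apply Theorem 3.2(iii), noting that $\inf_kr_k>0$ and $p\le1$ would force $S_k\to\infty$.

For necessity in (a) and (b) we may assume $p\le1$, because increasing $p$ allows more runs. Take $\theta=2$, $a_k=(k+1)^{-p}$ and $e_k=\alpha2^{-k-1}a_k$ in (4.2). These parameters satisfy the stated bounds. Proposition 4.1(a) applies when $p>1/3$, and Proposition 4.1(b) applies when $p>0$.

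For necessity in (c), let $p>1$, $s_k=(k+1)^{-p}r_k$ and $\alpha_k=\alpha/2$. On problems (4.1) we have $r_k\le1$, so $|y_k|+c_k<R$ for a constant $R$ independent of $f$ and $k$. For $f(x)=Rx$ we then get $x_k=-1$ for all $k$, although $(R,0)\in D_*$. □

Finally, the rate in Theorem 3.1(ii) cannot be improved.

**Theorem 4.2** *Let $\{s_k\}$ and $\{\epsilon_k\}$ be bounded prescribed sequences with $S_k\to\infty$, and let $\{\omega_k\}$ be any positive sequence tending to zero. For each starting point there is a problem (4.1) with $D_*\ne\emptyset$ on which all subproblem solutions are unique, $r_k\to0$, and*

$$r_k\ge\frac{\omega_k}{1+E_k}\qquad\text{for infinitely many }k .$$

*Proof.* Take $\theta=1$, $a_k=s_k$ and $e_k=\epsilon_k$. We construct configurations with $M_n=0$. Given the $n$-th one, write $k:=k_n$ and $\rho:=\rho_n$, and put $R_l:=(1+e[k,l))/d[k,l)$ for $l>k$.

We claim that there is $C>0$ such that, for infinitely many $l$,

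$$e[j,l)\le CR_l\,d[j,l)\qquad\text{for all }j\in[k,l).\tag{4.10}$$

If $\inf_lR_l>0$, take $C=1/\inf_lR_l$ and use $e_j\le d_j$. Otherwise we select record minima, as in Riesz's rising sun argument: infinitely many $l$ satisfy $R_l\le R_j$ for all $j\in(k,l)$. For such $l$ and $j$,

$$e[j,l)=R_ld[k,l)-R_jd[k,j)\le R_ld[j,l).$$

The case $j=k$ is immediate, so $C=1$ works.

Put $\kappa:=\rho/(1+2C)$. Choose $l$ satisfying (4.10), with $d[k,l)\ge1$ and $\omega_l\le\kappa$. Set

$$\tau:=\frac\kappa{1+e[k,l)},\qquad t:=\frac{2C\kappa}{d[k,l)}=2CR_l\tau,$$

and take $0<g<\min\{t^2d_{l-1}/2,\ \tau^2d_l\}$. Add the points $t$ and $-\tau$, with values chosen so that

$$L_j(t)=-t^2d[j,l),\qquad L_j(-\tau)=-\tau t\,e[j,l)-g\tag{4.11}$$

holds for $j=k$. By (4.10) and the choice of $g$,

$$\tau t\,e[j,l)+g<t^2d[j,l)\le\rho^2\qquad\text{for }k\le j<l .\tag{4.12}$$

Since also $t,\tau\le\rho$, both points are admissible.

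The older points have $L_j\ge0$ for $j\ge k$. If (4.11) holds at some $j<l$, then $x_j=t$ by (4.12), and (4.3) gives (4.11) at $j+1$. Hence $L_l(t)=0$ and $L_l(-\tau)=-g$, so $x_l=-\tau$. All these minimizers are unique. Next, $L_{l+1}(-\tau)=-g+\tau^2d_l>0$. We therefore have a configuration with $k_{n+1}:=l+1$ and $M_{n+1}:=0$.

In this stage $r_l=\tau\ge\omega_l/(1+E_l)$, and all violations are at most $\rho_n$. Moreover,

$$c_{k_{n+1}}-c_{k_n}\le t\,d[k,l)+\tau d_l\le\rho_n\big(1+\sup_jd_j\big).$$

Thus $\{c_k\}$ is bounded, and Lemma 4.1 completes the proof. □

Taking $s_k=\eta$ and summable $\alpha_k$ shows that the hypotheses of [3, Theorem 3.3] imply no rate at all for $\|h(x_k)\|$.

**Remark 4.1** Both parts of (A) have a role. If $\{S_k\}$ is bounded, primal convergence fails for the linear objective used in Corollary 4.2(c). The monotonicity requirement is needed only for necessity, where it cannot simply be omitted.

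To see this, let $I:=\{4^i:i\ge1\}$. Let $(s_k,\epsilon_k)$ equal $(1/k,0)$ if $k\in I$, equal $(0,1)$ if $k+1\in I$, and equal $(1,0)$ otherwise. The condition of Theorem 4.1(b) fails. Nevertheless, on any infinite run, Lemma 3.2 gives $r_k\to0$ along $k\notin I$, and Lemma 3.3 gives $r_k\le2r_{k-1}$ for $k\in I$. So every run is primal convergent. For such irregular parameters the sufficient conditions of Section 3 remain valid, but we do not claim a characterization.

## References

[1] R. S. Burachik. On primal convergence for augmented Lagrangian duality. *Optimization*, 60:979–990, 2011.

[2] R. S. Burachik, R. N. Gasimov, N. A. Ismayilova and C. Y. Kaya. On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian. *Journal of Global Optimization*, 34(1):55–78, 2006.

[3] R. S. Burachik, A. N. Iusem and J. G. Melo. A primal dual modified subgradient algorithm with sharp Lagrangian. *Journal of Global Optimization*, 46(3):347–361, 2010. Results are numbered here as in the preprint of November 17, 2008.

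[4] R. S. Burachik, A. N. Iusem and J. G. Melo. An inexact modified subgradient algorithm for primal-dual problems via augmented Lagrangians. *Journal of Optimization Theory and Applications*, 157:108–131, 2013.

[5] R. S. Burachik and C. Y. Kaya. A deflected subgradient method using a general augmented Lagrangian duality with implications on penalty methods. In *Variational Analysis and Generalized Differentiation in Optimization and Control*, Springer, New York, 2010.

[6] R. S. Burachik, C. Y. Kaya and M. Mammadov. An inexact modified subgradient algorithm for nonconvex optimization. *Computational Optimization and Applications*, 45:1–24, 2010.

[7] R. S. Burachik and X. Liu. An inexact deflected subgradient algorithm in infinite dimensional spaces. arXiv:2302.02072, 2023.

[8] M. Cordova, W. de Oliveira and C. Sagastizábal. Revisiting augmented Lagrangian duals. *Mathematical Programming*, 196:235–277, 2022.

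[9] M. V. Dolgopolik. A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods. arXiv:2412.14269, 2024.

[10] R. N. Gasimov. Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming. *Journal of Global Optimization*, 24(2):187–203, 2002.

[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
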